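# Least output weights of shallow perceptron networks computing Sylvester-Hadamard functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Shallow perceptron networks are investigated which compute the function induced on the Boolean cube by the $2^k\times 2^k$ Sylvester-Hadamard matrix. The least $l_1$-norm of their output weights is shown to be of the exact order $\sqrt{k\,2^k}$. The lower bound follows from a sharp estimate of the correlation of the inner product modulo 2 with perceptrons having arbitrary real weights. It is further proven that every network with an $l_1$-norm $2^{k/2+o(k)}$ has at least $2^{k-o(k)}$ units, even if it merely approximates the function, although $O(3^{k/2})$ units suffice when larger weights are allowed. Thus, minimization of output weights leads to networks exponentially larger than necessary.

**Keywords** Shallow networks · Variational norms · Sparsity · Hadamard matrices · Inner product modulo 2 · Littlewood-Offord estimates

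## 1 Introduction

Complexity of a one-hidden-layer network can be measured by the number of its units or by the $l_1$-norm of its output weights. The second measure is convex and often serves as a substitute for the first. Its minimum over all perceptron networks computing a given function is the variation with respect to half-spaces, introduced by Barron [3].

A standard example of a function with a large variation is
$$h_k(u,v)=(-1)^{u\cdot v},\qquad u,v\in\{0,1\}^k,$$
whose table of values is the Sylvester-Hadamard matrix. Hajnal et al. [7] proved exponential lower bounds for depth-two threshold circuits with bounded weights computing it. Kůrková, Savický, and Hlaváčková [12] obtained a lower bound of order $2^{k/3}$ on its variation. Kůrková [11] proved that the variation of a function induced by any $n\times n$ Hadamard matrix is at least $\sqrt n/\lceil\log_2n\rceil$, and contrasted this with a two-hidden-layer network computing $h_k$ with $2k$ units. Her estimate $2^{k/2}/k$ is the best lower bound on the variation of $h_k$ known to us.

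Upper bounds have been studied mainly for networks which only have to produce the correct sign. Amano [1] constructed such networks of size $O(1.682^k)$, and of size $O(1.899^k)$ with polynomially bounded output weights. Lower bounds on numbers of units in exact representations with unrestricted weights were recently investigated by Tomar [14].

In this paper, we ask how small the output weights of a shallow network computing $h_k$ can be, and how many units are needed to make them that small. We show that the variation of $h_k$ is of the exact order $\sqrt{k\,2^k}$, that is, $\sqrt{n\log n}$. So the exponent in Kůrková's bound is optimal, while the bound itself can be increased by a factor of order $k^{3/2}$. We then show that networks with nearly minimal $l_1$-norms have at least $2^{k-o(k)}$ units. This exponent is attained, and it is strictly larger than the one achievable with unrestricted weights. Hence, for $h_k$, the two concepts of sparsity compared in [11] are in conflict.

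Section 2 fixes notation. Section 3 contains the estimate of correlations, and Section 4 the matching construction. Numbers of units are treated in Section 5, and open problems in Section 6. The main sections describe the ideas of the arguments; complete proofs are given in the Appendix.

## 2 Preliminaries

Let $X=\{0,1\}^k\times\{0,1\}^k$. We denote by $\mathbb E$ the average over $x=(u,v)\in X$ and put $\|f\|=(\mathbb E|f|^2)^{1/2}$. We write $e(t)=e^{2\pi\mathrm it}$, and use $|\cdot|$ both for the Euclidean norm of a vector and for the Lebesgue measure of a subset of $\mathbb R$. The letters $c,C$ denote positive absolute constants, whose values may change from line to line.

A *signum perceptron* is a function $\operatorname{sgn}\ell(x)$ on $X$, where $\ell$ is affine and $\operatorname{sgn}0=1$. The set of these functions is denoted by $P$, and the *variation* of $f:X\to\mathbb R$ is
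$$\|f\|_P=\min\Big\{\sum_i|w_i|\ \Big|\ f=\sum_iw_ig_i,\ w_i\in\mathbb R,\ g_i\in P\Big\}.$$

Our lower bounds hold for all *monotone perceptrons*, by which we mean functions $\sigma(\ell(x))$ with $\sigma:\mathbb R\to[-1,1]$ nondecreasing. They include Heaviside and sigmoidal perceptrons. Each of them is a convex combination of elements of $P$, because $X$ is finite and
$$\sigma(\ell)=\frac12\int_{-1}^1\operatorname{sgn}(\sigma(\ell)-\tau)\,d\tau. \tag{1}$$
For a network $f=\sum_{i=1}^Nw_ig_i$, we call $N$ its *number of units* and $W=\sum_i|w_i|$ its *$l_1$-norm*.

Put $y_j=u_j+v_j-1\in\{-1,0,1\}$. Every affine function can be written as
$$\ell(x)=\sum_{j=1}^k\big(a_j(u_j-v_j)+b_jy_j\big)-\theta .$$
With $\ell$ we associate the functions
$$\phi_j(t)=\frac{\cos2\pi a_jt-\mathrm i\sin2\pi b_jt}{\sqrt2},\qquad D_j(t)=\sin^22\pi a_jt+\cos^22\pi b_jt,$$
their sum $D=\sum_jD_j$, and the sets
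$$S(R,T)=\{t\in[-T,T]\mid D(t)\le R^2\}.$$
Summation over the four values of each pair $(u_j,v_j)$ gives
$$F(t):=2^{k/2}\,\mathbb E[h_k\,e(t\ell)]=e(-\theta t)\prod_{j=1}^k\phi_j(t). \tag{2}$$
As $|\phi_j|^2=1-D_j/2$, we have
$$|\phi_j|\le1-D_j/4\qquad\text{and}\qquad|F|\le e^{-D/4}. \tag{3}$$

## 3 Correlations of Sylvester-Hadamard functions with perceptrons

Orthogonality of the rows of a Hadamard matrix yields merely $|F|\le1$. By (3), for the Sylvester-Hadamard matrix, $F(t)$ is small unless $D(t)$ is small. The first lemma shows that such frequencies $t$ are rare. It is proven by the standard Fourier method for Littlewood-Offord inequalities (see Halász [8]).

**Lemma 1** *Let $R\ge1$ and $T>0$. Then $|S(R,T)|\le CRT/\sqrt k$. If $S(R,T)$ is nonempty, then $|\{t\in I\mid D(t)\le R^2\}|\le CRT/\sqrt k$ for every interval $I$ of length $2T$.*

Fix an odd $C^\infty$ function $\chi$, supported in $1/2\le|z|\le2$, such that $\sum_{\nu\in\mathbb Z}\chi(2^\nu z)=\operatorname{sgn}z$ for $z\ne0$. The *contribution of the scale $\nu$* is
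$$A_\nu=2^{k/2}\,\mathbb E[h_k\,\chi(2^\nu\ell)].$$
Only finitely many contributions are nonzero, and Lemma 1 implies that each of them is $O(1/\sqrt k)$.

The main difficulty is that weights of a perceptron can have many different orders of magnitude, so that the number of relevant scales grows with $k$. Indeed, for some perceptrons, every expansion into exponentials has coefficients with an $l_1$-norm at least $ck$ [6]. We show that only a few scales can contribute substantially. For this we need smoothness of $F$ with respect to
$$\rho(s)=\operatorname{dist}(s\omega,\mathbb Z^{2k+1}),\qquad\omega=(a_1,\dots,a_k,b_1,\dots,b_k,\theta).$$
Let $\Delta_sF(t)=F(t+s)-F(t)$. The order 31 in the next lemma is just a sufficiently large constant.

**Lemma 2** *If $\rho(s)\le1$, then $|\Delta_s^{31}F(t)|\le C\rho(s)^{31}e^{-D(t)/8}$ for all $t\in\mathbb R$.*

It follows that $A_\nu$ is small whenever there is an approximate period, i.e., a number $s$ with small $\rho(s)$, of size comparable with $2^\nu$. On the other hand, many scales without approximate periods allow us to construct many nearly disjoint translates of a set $S(R,T)$ on which $D$ remains moderate. Lemma 1 leaves no room for them. This gives a bound independent of both $k$ and $\ell$.

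**Lemma 3** *There is an absolute constant $\lambda_0>0$ such that for every $k$, every affine $\ell$, and every $\lambda\in(0,\lambda_0]$,*
$$\operatorname{card}\{\nu\in\mathbb Z\mid|A_\nu|\ge\lambda/\sqrt k\}\le\lambda^{-1/2}.$$

As $\lambda^{-1/2}$ is integrable at zero, all scales together satisfy the same estimate as a single one.

**Theorem 1** *For every positive integer $k$ and every monotone perceptron $g$,*
$$|\mathbb E[h_k\,g]|\le\frac{C}{\sqrt{k\,2^k}}.$$

## 4 Shallow networks with the least output weights

For $\epsilon\in\{-1,1\}^k$, define
$$q_\epsilon(x)=\prod_{j=1}^k\frac{1+\epsilon_j\mathrm i}{2}\,(\epsilon_j\mathrm i)^{y_j}.$$
Checking the three values of $y_j$, we obtain
$$h_k=\sum_{\epsilon}q_\epsilon. \tag{4}$$
For $k=1$, this is the trigonometric identity familiar from the optimal violation of the Clauser-Horne-Shimony-Holt inequality [4]. The functions $q_\epsilon$ have constant modulus $2^{-k/2}$, and they are mutually orthogonal because $\mathbb E(-1)^{y_j}=0$.

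Each $q_\epsilon$ depends only on the integer $\epsilon\cdot y\in[-k,k]$. So (4) already gives $\|h_k\|_P\le Ck\,2^{k/2}$. To save a further factor $\sqrt k$, we replace these plane waves by wave packets with only about $\sqrt k$ oscillations. Averages of short waves over sign vectors were used by Ardeshir, Hsu, and Sanford [2] for parities and rectified linear units, and the passage from waves to perceptrons follows Barron [3]. To keep the representation exact, we embed (4) in a family of identities depending on a complex parameter and apply the mean value property of analytic functions.

**Theorem 2** *For every positive integer $k$, the function $h_k$ can be computed exactly by a shallow signum perceptron network with $l_1$-norm at most $C\sqrt{k\,2^k}$ and at most $Ck^42^k$ units.*

For every network $f=\sum_iw_ig_i$, we have $\mathbb E[h_kf]\le W\max_i|\mathbb E[h_kg_i]|$. Thus, Theorems 1 and 2 show that each other's estimates of correlation and $l_1$-norm are sharp.

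**Corollary 1** *For every positive integer $k$,*
$$c\sqrt{k\,2^k}\le\|h_k\|_P\le C\sqrt{k\,2^k}\qquad\text{and}\qquad\frac{c}{\sqrt{k\,2^k}}\le\max_{g\in P}\mathbb E[h_kg]\le\frac{C}{\sqrt{k\,2^k}}.$$
*Moreover, every shallow network $f$ of monotone perceptrons with $\mathbb E[h_kf]\ge1/2$ has $l_1$-norm at least $c\sqrt{k\,2^k}$.*

In particular, the least $l_1$-norm has the same order for exact computation, for approximation with $\|f-h_k\|\le1/2$, and for classification with the margin condition $h_kf\ge1$.

## 5 Comparison of $l_1$-norms and numbers of units

The network from Theorem 2 is far from having the fewest units. This can be seen by multiplying small representations by exact threshold functions, a method used in [1] (see also [9]).

**Proposition 1** *The function $h_k$ can be computed exactly by a shallow network with at most $2\cdot3^{\lceil k/2\rceil}$ signum or Heaviside perceptrons and output weights of absolute values at most $2^{\lceil k/2\rceil}$.*

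Incidentally, Proposition 1 shows that the value $2^k/k$ printed in [11, Corollary 4] and quoted in [10] cannot be correct for large $k$. The bound proven in [11] is $2^{k/2}/k$, and it concerns the $l_1$-norm.

Our next theorem shows that such savings of units are impossible when the $l_1$-norm is nearly minimal. A perceptron which is well correlated with $h_k$ can supply only a few of the $2^k$ orthogonal terms in (4). To make this precise, note that
$$2^{k/2}\,\mathbb E[q_\epsilon\,e(t\ell)]=e(-\theta t)\prod_{j=1}^k\phi_j^{\epsilon_j}(t),\qquad\phi_j^{\pm}(t)=\frac{e^{\pm\mathrm i\pi/4}}2\big(\cos2\pi a_jt\mp\sin2\pi b_jt\big). \tag{5}$$
The modulus of this product is largest for the sign vector $\epsilon(t)$ given by
$$\epsilon_j(t)=-\operatorname{sgn}(\cos2\pi a_jt\,\sin2\pi b_jt).$$
If a set $S(R,T)$ is large, then its elements can select only a few substantially different sign vectors.

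**Lemma 4** *Let $R,T,\lambda>0$ and $|S(R,T)|\ge\lambda T$. Then $\{\epsilon(t)\mid t\in S(R,T)\}$ can be covered by at most $3/\lambda$ Hamming balls of radius $300R^2$.*

Given a network with few units, we delete from (4) the terms near all sign vectors selected in this way. The remaining sum is still close to $h_k$, but its correlations with the units of the network are much smaller than $2^{-k/2}$.

**Theorem 3** *Let $k\ge2$ and $\frac{\log_2k}{k}\le\alpha\le\frac12$. Let $f$ be a shallow network with $N$ monotone perceptrons and $l_1$-norm at most $2^{(1/2+\alpha)k}$ such that $\|f-h_k\|\le1/2$. Then*
$$N\ge2^{\left(1-C\sqrt{\alpha\ln(1/\alpha)}\right)k}.$$

Taking $\alpha$ of order $(\log k)/k$ and using Corollary 1, we obtain the following.

**Corollary 2** *Shallow signum perceptron networks computing $h_k$ with $l_1$-norms within a fixed polynomial in $k$ of the minimum have at least $2^{k-O(\sqrt k\log k)}$ units.*

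By Theorem 2, the leading term of this exponent is optimal. By Proposition 1, every network minimizing the $l_1$-norm has at least $(2/\sqrt3)^{k-o(k)}$ times more units than necessary. Applying Theorem 3 with a small fixed $\alpha$ gives a second consequence.

**Corollary 3** *There is $\alpha_0>0$ such that for all sufficiently large $k$, every shallow network $f$ of monotone perceptrons with $\|f-h_k\|\le1/2$ satisfies*
$$\max(N,W)\ge2^{(1/2+\alpha_0)k}.$$
*In particular, this bound holds for $N$ if all output weights lie in $[-1,1]$, and for $W$ if all output weights are integers.*

Since the variation is $2^{k/2+o(k)}$, Corollary 3 cannot be obtained from a lower bound on variation alone.

## 6 Discussion

We determined the order of the least $l_1$-norm of a shallow perceptron network computing the Sylvester-Hadamard function, and the exponent of the least number of units compatible with it. The results give an explicit task on which $l_1$-minimization misses the smallest networks by an exponential factor. No assumptions on sizes or precision of input weights were needed. We made no attempt to optimize the constants.

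Our arguments use the product structure of $h_k$, whereas the bound from [11] applies to all Hadamard matrices. We do not know whether some other Hadamard matrix induces a function on $X$ with variation $o(\sqrt{k\,2^k})$. We also leave open whether $\sqrt{\alpha\ln(1/\alpha)}$ in Theorem 3 can be replaced by $\alpha$, and whether Corollary 3 remains true under the margin condition $h_kf\ge1$ in place of approximation.

## Appendix

*Proof of Lemma 1* It suffices to prove the second statement, and we can assume that $R^2\le k/4$. If $|b_j|T\le1/8$, then $D_j\ge1/2$ on $[-T,T]$. As $S(R,T)$ is nonempty, there are at most $2R^2\le k/2$ such indices. Let $k'\ge k/2$ be the number of the remaining ones.

By the Hölder inequality, the mean of $e^{-D/R^2}$ over $I$ is at most the geometric mean, over the remaining indices, of the means over $I$ of
$$\exp(-k'R^{-2}\cos^22\pi b_jt).$$
Each of these functions has period $1/(2|b_j|)<4T$. So its mean over $I$ is at most three times its mean over a period, which is at most $CR/\sqrt{k'}$. The statement follows, as $e^{-D/R^2}\ge1/e$ whenever $D\le R^2$. □

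*Proof of Lemma 2* By (2), $F(t)=\Phi(t\omega)$, where
$$\Phi(\alpha,\beta,\tau)=e(-\tau)\prod_j\varphi(\alpha_j,\beta_j),\qquad\varphi(\alpha_j,\beta_j)=\frac{\cos2\pi\alpha_j-\mathrm i\sin2\pi\beta_j}{\sqrt2}.$$
The function $\Phi$ is entire and $\mathbb Z^{2k+1}$-periodic. At $(a_jt,b_jt)$ we have $|\varphi|\le1-D_j/4$ and $|\nabla\varphi|^2=2\pi^2D_j$. By Taylor's formula, for $\zeta_j\in\mathbb C^2$ with $|\zeta_j|\le32$,
$$|\varphi((a_jt,b_jt)+\zeta_j)|\le1-\frac{D_j}4+C\sqrt{D_j}\,|\zeta_j|+C|\zeta_j|^2\le\exp\Big(-\frac{D_j}8+C'|\zeta_j|^2\Big).$$
Hence $|\Phi(t\omega+\zeta)|\le Ce^{-D(t)/8}$ for all $\zeta\in\mathbb C^{2k+1}$ with $|\zeta|\le32$.

Choose a real unit vector $n$ with $s\omega\equiv\rho(s)n$ modulo $\mathbb Z^{2k+1}$, and put $G(z)=\Phi(t\omega+zn)$. By the Cauchy estimate, $|G^{(31)}|\le Ce^{-D(t)/8}$ on $[0,31]$. As $\Delta_s^{31}F(t)=\Delta_{\rho(s)}^{31}G(0)$, the lemma follows. □

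*Proof of Lemma 3* Put
$$\mathcal J=\{\nu\mid|A_\nu|\ge\lambda/\sqrt k\},\qquad\delta=\lambda^{1/30},\qquad R=4\sqrt{\ln(1/\lambda)}.$$
Throughout, $\lambda$ is smaller than a suitable absolute constant. Suppose that $\operatorname{card}\mathcal J>\lambda^{-1/2}=\delta^{-15}$.

*Step 1: properties of a scale in $\mathcal J$.* Summing the estimate of Lemma 1 over integer values of the radius, we get $\int_{-T}^Te^{-D/8}\le CT/\sqrt k$ for all $T>0$. Splitting into dyadic ranges of $\tau$, we obtain for all $\nu$ and all $L\ge1$
$$\int_{\mathbb R}\frac{e^{-D(2^\nu\tau)/8}}{(1+|\tau|)^3}\,d\tau\le\frac C{\sqrt k},\qquad\int_{|\tau|>L}\frac{e^{-D(2^\nu\tau)/8}}{(1+|\tau|)^3}\,d\tau\le\frac C{L^2\sqrt k}. \tag{6}$$
Write $\chi(z)=\int\hat\chi(\tau)e(\tau z)\,d\tau$. Then $A_\nu=\int\hat\chi(\tau)F(2^\nu\tau)\,d\tau$, and by (3),
$$|A_\nu|\le C\int_{\mathbb R}\frac{e^{-D(2^\nu\tau)/4}}{(1+|\tau|)^3}\,d\tau\le\frac C{\sqrt k}. \tag{7}$$
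Where $D>R^2$, we have $e^{-D/4}\le\lambda^2e^{-D/8}$. So by (6), the regions $D(2^\nu\tau)>R^2$ and $|\tau|>1/\lambda$ contribute at most $C\lambda^2/\sqrt k$ to (7). Consequently,
$$|S(R,2^\nu/\lambda)|\ge c\lambda2^\nu/\sqrt k\qquad\text{for }\nu\in\mathcal J. \tag{8}$$

Next, let $s=2^\nu\gamma$ with $1/16\le|\gamma|\le1/4$. The functions $\chi_\gamma(z)=\chi(z)/(e(\gamma z)-1)^{31}$ are smooth uniformly in $\gamma$, since $1/32\le|\gamma z|\le1/2$ on the support of $\chi$. Thus $|\hat\chi_\gamma(\tau)|\le C(1+|\tau|)^{-3}$ and
$$A_\nu=\int\hat\chi_\gamma(\tau)\,(\Delta_s^{31}F)(2^\nu\tau)\,d\tau .$$
If $\rho(s)<\delta$, then Lemma 2 and (6) give $|A_\nu|\le C\delta^{31}/\sqrt k<\lambda/\sqrt k$. Therefore,
$$\rho(s)\ge\delta\qquad\text{whenever }\nu\in\mathcal J\text{ and }2^{\nu-4}\le|s|\le2^{\nu-2}. \tag{9}$$

*Step 2: a pigeonhole principle.* Let $\nu_-$ and $\nu_+$ be the smallest and the largest elements of $\mathcal J$. Put $T=2^{\nu_+}/\lambda$ and $S=S(R,T)$. By (8),
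$$|S|\ge c\lambda^2T/\sqrt k. \tag{10}$$
We claim that in every partition of $S$ into at most $2^{\delta^{-14}}$ measurable parts, some part contains points $t,t'$ with $\rho(4(t-t'))\ge\delta$.

Let $E\subset S$ be a measurable set containing no such pair. Take the numbers $2^{\nu-6}$ for every second element $\nu$ of $\mathcal J$, starting with $\nu_-$, and denote them by $r_1<\dots<r_M$. Then $M\ge\delta^{-15}/2$ and $r_{l+1}\ge4r_l$. By (9), no distance between points of $E$ lies in any of the intervals $[r_l,4r_l]$.

The set $S(R,64r_1/\lambda)$ is nonempty by (8). So Lemma 1 gives
$$|E\cap I|\le\frac{CR}{\lambda\sqrt k}\,|I|\qquad\text{for all intervals with }|I|\ge r_1.$$
Suppose that $|E\cap I|\le\kappa|I|$ for all intervals with $|I|\ge r_l$. The relation $|t-t'|<r_l$ is an equivalence on $E$. Each class has measure at most $\kappa r_l$, and distinct classes are at distance at least $4r_l$. An interval with $|I|\ge4r_l$ meets at most $1+|I|/(4r_l)\le|I|/(2r_l)$ classes, and so $|E\cap I|\le\kappa|I|/2$.

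Applying this $M$ times and taking $I=[-T,T]$, we get from (10)
$$|E|\le CR\lambda^{-3}2^{-M}|S|<2^{-\delta^{-14}}|S|,$$
which proves the claim.

*Step 3: nearly orthogonal shifts.* Congruences of vectors are understood modulo $\mathbb Z^{2k+1}$. For $t\in S$, let $\xi(t)\in[-\frac12,\frac12)^{2k+1}$ be congruent to $4t\omega$. The distances of $4a_jt$ and $4b_jt$ from $\mathbb Z$ are at most $|\sin2\pi a_jt|$ and $|\cos2\pi b_jt|$, respectively. Hence
$$|\xi(t)|\le\sqrt{D(t)+1/4}\le2R.$$

Put $p=\lfloor1/\delta\rfloor$ and $\eta=\delta^5$. For $l=1,\dots,p$, we construct numbers $s_l=m_l(t_l-t_l')$, with $t_l,t_l'\in S$ and integers $1\le m_l\le1/\delta$, and vectors $z_l\in[-\frac12,\frac12]^{2k+1}$ congruent to $4s_l\omega$, such that

(a) $1/4\le|z_l|\le4R$;

(b) $|z_l\cdot z_{l'}|\le1/(32p)$ for $l'\ne l$;

(c) in each coordinate, at most one of the vectors $z_l$ has absolute value greater than $\eta$.

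Assume that $z_1,\dots,z_{l-1}$ are constructed. Let $K$ be the set of coordinates in which one of them exceeds $\eta$ in absolute value. By (a),
$$\operatorname{card}K+p\le16pR^2\eta^{-2}+p\le\delta^{-12}.$$
The numbers $\xi(t)_i$, $i\in K$, and $\xi(t)\cdot z_{l'}$, $l'<l$, lie in $[-8R^2,8R^2]$. Divide this range into at most $\delta^{-11}$ intervals of length at most $\eta^2$, and partition $S$ according to the intervals containing these numbers. There are at most $(\delta^{-11})^{\delta^{-12}}\le2^{\delta^{-14}}$ parts.

By Step 2, some part contains $t_l,t_l'$ such that the vector $z\in[-\frac12,\frac12)^{2k+1}$ congruent to $4(t_l-t_l')\omega$ satisfies $|z|\ge\delta$. Also $|z|\le|\xi(t_l)-\xi(t_l')|\le4R$. The integer vector $n=\xi(t_l)-\xi(t_l')-z$ vanishes on $K$ and satisfies $\sum_i|n_i|\le|n|^2\le64R^2$. Thus, the coordinates of $z$ in $K$ are at most $\eta^2$ in absolute value, and
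$$|z\cdot z_{l'}|\le\eta^2+64R^2\eta\qquad\text{for }l'<l.$$

Let $m_l$ be the least positive integer with $m_l|z|\ge1/4$, and put $z_l=m_lz$. Then $m_l\le1/\delta$, and either $z_l=z$ or $|z_l|<1/2$. So $z_l$ lies in the required cube and satisfies (a). Condition (b) holds because $65R^2\eta/\delta\le1/(32p)$, and (c) holds because $\eta^2/\delta\le\eta$.

*Step 4: counting translates.* For $B\subset\{1,\dots,p\}$, let $S_B=S+\sum_{l\in B}s_l$. The inequality $|\sin(\tau+\tau'-\tau'')|\le|\sin\tau|+|\sin\tau'|+|\sin\tau''|$ also holds with cosines in place of sines, as is seen by shifting all three arguments by $\pi/2$. So by the triangle inequality,
$$\sqrt{D(t+t'-t'')}\le\sqrt{D(t)}+\sqrt{D(t')}+\sqrt{D(t'')}.$$
Applying this at most $\delta^{-2}$ times, we get $S_B\subset S(3R\delta^{-2},3T\delta^{-2})$. By Lemma 1 and (10),
$$\Big|\bigcup_BS_B\Big|\le CR\delta^{-4}\lambda^{-2}|S|. \tag{11}$$

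Suppose that $S_B$ and $S_{B'}$ intersect. Then $z=\sum_{l\in B}z_l-\sum_{l\in B'}z_l$ is congruent to $\xi(t)-\xi(t')$ for some $t,t'\in S$, and so its distance from $\mathbb Z^{2k+1}$ is at most $4R$. By (c), every coordinate of $z$ has absolute value at most $1/2+p\eta\le3/4$, and hence at most three times its distance from $\mathbb Z$. Thus $|z|\le12R$.

On the other hand, if $d=\operatorname{card}(B\triangle B')$, then (a) and (b) give
$$|z|^2\ge\frac d{16}-\frac{d^2}{32p}\ge\frac d{32}.$$
So $d\le4608R^2$, and no point belongs to more than $(p+1)^{4608R^2}$ of the $2^p$ translates. By (11),
$$2^p\le CR\delta^{-4}\lambda^{-2}(p+1)^{4608R^2}\le\exp\big(C\ln^2(1/\lambda)\big).$$
As $p=\lfloor\lambda^{-1/30}\rfloor$, this is false for sufficiently small $\lambda$. □

*Proof of Theorem 1* By (1), we can assume that $g=\operatorname{sgn}\ell$. After a small change of the bias, $\ell$ has no zero on $X$, and so $2^{k/2}\mathbb E[h_kg]=\sum_\nu A_\nu$. We have
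$$\sum_\nu|A_\nu|=\frac1{\sqrt k}\int_0^\infty\operatorname{card}\{\nu\mid|A_\nu|\ge\lambda/\sqrt k\}\,d\lambda .$$
By Lemma 3, the integrand is at most $\max(\lambda^{-1/2},\lambda_0^{-1/2})$, and by (7), it vanishes for $\lambda>C$. So the integral is bounded by an absolute constant. □

*Proof of Theorem 2* For $t\in[1,2]$, define
$$r(t)=\operatorname{arsinh}(\cos t),\qquad\mu_{\pm}(t)=\frac12\Big(1\pm\mathrm i\,\frac{\cosh r(t)}{\sin t}\Big).$$
The expression
$$\mu_+(t)e^{\mathrm ity_j}+\mu_-(t)e^{-\mathrm ity_j}=\cos ty_j-\frac{\cosh r(t)}{\sin t}\sin ty_j$$
takes the values $e^{r(t)},1,-e^{-r(t)}$ at $y_j=-1,0,1$. So it equals $(-1)^{u_jv_j}e^{-r(t)y_j}$. With $Y=\sum_jy_j$ and $\mu_\epsilon=\prod_j\mu_{\epsilon_j}$, multiplication over $j$ gives
$$h_k(x)\,e^{-r(t)Y}=\sum_\epsilon\mu_\epsilon(t)\,e^{\mathrm it\,\epsilon\cdot y}. \tag{12}$$

Fix a smooth radial probability density $\pi_1$ on $\mathbb R^2$ supported in the disc of radius $1/4$, and put $\pi_k(r,\beta)=k\,\pi_1(\sqrt k\,r,\sqrt k\,\beta)$. By the mean value property,
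$$\iint\pi_k(r,\beta)\,e^{(-r+\mathrm i\beta)Y}\,dr\,d\beta=1\qquad\text{for all }Y.$$
The function $r(t)$ maps $(1,2)$ diffeomorphically onto an interval containing $[-1/4,1/4]$. Substituting $r=r(t)$, $\beta=\gamma t$ and using (12), we obtain
$$h_k(x)=\sum_\epsilon\int G_{\epsilon,\gamma}(\epsilon\cdot y+\gamma Y)\,d\gamma, \tag{13}$$
where
$$G_{\epsilon,\gamma}(z)=\int_1^2m_{\epsilon,\gamma}(t)e^{\mathrm itz}\,dt,\qquad m_{\epsilon,\gamma}(t)=t\,|r'(t)|\,\pi_k(r(t),\gamma t)\,\mu_\epsilon(t).$$
The function $m_{\epsilon,\gamma}$ is smooth and compactly supported in $(1,2)$. It vanishes unless $|\gamma|\le1/\sqrt k$ and $|t-\pi/2|\le C/\sqrt k$.

The functions $\mu_\pm$ have real part $1/2$, are symmetric about $\pi/2$, and satisfy $|\mu_\pm(\pi/2)|=2^{-1/2}$. Hence $\Lambda=\sum_j\log(\sqrt2\,\mu_{\epsilon_j})$ satisfies
$$\operatorname{Re}\Lambda(\pi/2)=0,\qquad\Lambda'(\pi/2)=0,\qquad|\Lambda''|\le Ck.$$
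As $\mu_\epsilon=2^{-k/2}e^\Lambda$, it follows that $|\mu_\epsilon^{(n)}(t)|\le Ck^{n/2}2^{-k/2}$ for $n=0,1,2$ and $|t-\pi/2|\le C/\sqrt k$. Thus,
$$|(t\,m_{\epsilon,\gamma})^{(n)}|\le Ck^{1+n/2}2^{-k/2},\qquad n=0,1,2.$$
Estimating the integral for $G'_{\epsilon,\gamma}$ directly, and also after two integrations by parts, we get
$$|G'_{\epsilon,\gamma}(z)|\le C\sqrt k\,2^{-k/2}\min(1,k/z^2),\qquad\int_{\mathbb R}|G'_{\epsilon,\gamma}|\le Ck\,2^{-k/2}.$$

Since $G_{\epsilon,\gamma}$ vanishes at $\pm\infty$, we have $G_{\epsilon,\gamma}(z)=\frac12\int G'_{\epsilon,\gamma}(\theta)\operatorname{sgn}(z-\theta)\,d\theta$. Inserting this in (13) and taking real parts, we express $h_k$ as an integral combination of the perceptrons $\operatorname{sgn}(\epsilon\cdot y+\gamma Y-\theta)$ with total weight at most
$$2^k\cdot\frac2{\sqrt k}\cdot Ck\,2^{-k/2}=2C\sqrt{k\,2^k}.$$

For a fixed $\epsilon$, these perceptrons correspond to linearly separable dichotomies of the at most $(2k+1)^2$ points $(\epsilon\cdot y,Y)$ in the plane. There are $O(M^2)$ such dichotomies of $M$ points [5]. Collecting equal perceptrons, we obtain a network with $O(k^42^k)$ units and no larger total weight. □

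*Proof of Proposition 1* As $h_k$ is a restriction of $h_{k+1}$, we can assume that $k$ is even. With brackets denoting indicators,
$$h_2=1-2\,[u_1+v_1+u_2+v_2=3]-2\,[u_1=v_1=1-u_2=1-v_2].$$
Multiplying $k/2$ such identities, we express $h_k$ as a combination of $3^{k/2}$ indicators of affine subspaces, with coefficients of absolute values at most $2^{k/2}$. On the finite set $X$, each indicator equals $[\ell=0]$, where $\ell$ is a generic linear combination of the equations of the subspace. For small $\eta>0$,
$$[\ell=0]=[\ell\ge0]-[\ell\ge\eta]=\tfrac12\big(\operatorname{sgn}\ell-\operatorname{sgn}(\ell-\eta)\big)\quad\text{on }X.\qquad\square$$

*Proof of Lemma 4* Let $S=S(R,T)$. Choose a maximal family $t_1,\dots,t_M\in S$ such that the sets $S+t_l/2$ are pairwise disjoint. They lie in an interval of length $3T$, and so $M\le3/\lambda$. By maximality, every $t\in S$ can be written as $t=t_l+2(t'-t'')$ with $t',t''\in S$.

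For all but at most $300R^2$ indices $j$, we have $D_j\le1/100$ at each of the points $t_l,t',t''$. Fix such an index. At these three points, the argument of the sine in $D_j$ is within $0.11$ of $\pi\mathbb Z$, and the argument of the cosine is within $0.11$ of $\pi/2+\pi\mathbb Z$. So both $2\pi a_j(t-t_l)$ and $2\pi b_j(t-t_l)$ are within $0.44$ of $2\pi\mathbb Z$. As $0.55<\pi/2$, the numbers $\cos2\pi a_jt$ and $\sin2\pi b_jt$ are nonzero and have the same signs as at $t_l$. Hence $\epsilon_j(t)=\epsilon_j(t_l)$. □

*Proof of Theorem 3* As $N\ge1$, by increasing $C$ we can assume that $\alpha$ is smaller than a suitable absolute constant.

*Step 1: expansion of a unit.* Let $g=\sigma(\ell)$ be a unit. We first make the usual reduction to integer weights [13]. Consider the linear system for $n\in\mathbb R^{2k}$ which, for $x,x'\in X$, requires $n\cdot(x-x')\ge1$ when $\ell(x)>\ell(x')$ and $n\cdot(x-x')=0$ when $\ell(x)=\ell(x')$. It is feasible and its coefficients lie in $\{-1,0,1\}$. Applying Cramer's rule to a basic solution and clearing the denominator, we get an integer solution with $|n_i|\le(2k)!$.

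So we can assume that $\ell$ maps $X$ to integers in $[-B,B]$, where $B=(2k+1)!$, and that $g=G(\ell)$, where $G:\mathbb Z\to[-1,1]$ is nondecreasing on $[-B,B]$ and zero elsewhere. The total variation of $G$ is at most 4. Thus, by summation by parts,
$$g=\int_{-1/2}^{1/2}\hat G(t)\,e(t\ell)\,dt,\qquad|\hat G(t)|\le\min(2B+1,1/|t|).$$
Put $Q=\lceil\log_2(B+1)\rceil\le Ck^2$ and $\mathcal T=\{2^{-1},\dots,2^{-Q}\}$. Then for every $\psi:X\to\mathbb C$,
$$|\mathbb E[\psi g]|\le\sum_{T\in\mathcal T}\frac2T\int_{-T}^T|\mathbb E[\psi\,e(t\ell)]|\,dt. \tag{14}$$

*Step 2: the exceptional sign vectors.* Put
$$\Gamma=\sqrt{\alpha\ln(1/\alpha)},\qquad r=\lceil\Gamma k\rceil\le k,\qquad\lambda=\frac{2^{-\alpha k}}{24Q},\qquad R^2=\frac{4k}{r}\ln\frac1\lambda .$$
Call a pair formed by a unit and a number $T\in\mathcal T$ *heavy* if the set $S(R,T)$ of this unit has measure at least $\lambda T$. For each heavy pair, take the balls from Lemma 4 and enlarge their radii to $302R^2$. Let $E\subset\{-1,1\}^k$ be the union of all these balls. If $V$ is the cardinality of one of them, then
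$$\operatorname{card}E\le3NQV/\lambda. \tag{15}$$

The functions from (5) satisfy
$$\phi_j^++\phi_j^-=\phi_j,\qquad|\phi_j^+|+|\phi_j^-|=\max(|\cos2\pi a_jt|,|\sin2\pi b_jt|)\le1, \tag{16}$$
and the smaller of the two moduli is
$$|\phi_j^{-\epsilon_j(t)}(t)|=\tfrac12\big||\cos2\pi a_jt|-|\sin2\pi b_jt|\big|\le D_j(t)/2.$$
For a heavy pair and $t\in S(R,T)$, every $\epsilon\notin E$ has Hamming distance $d(\epsilon,\epsilon(t))>2R^2$. Therefore,
$$\sum_{\epsilon\notin E}\prod_j|\phi_j^{\epsilon_j}(t)|\le e^{-2R^2}\sum_\epsilon e^{d(\epsilon,\epsilon(t))}\prod_j|\phi_j^{\epsilon_j}(t)|\le e^{-2R^2}\prod_j(1+D_j(t))\le e^{-R^2}\le\lambda. \tag{17}$$

*Step 3: a test function.* For an $r$-element set $I\subset\{1,\dots,k\}$, let $\mathcal A_I$ consist of those $\epsilon$ whose restriction to the complement of $I$ differs from the restriction of every element of $E$. Put $\psi_I=\sum_{\epsilon\in\mathcal A_I}q_\epsilon$. By (4) and orthogonality,
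$$\|h_k-\psi_I\|^2\le2^{r-k}\operatorname{card}E. \tag{18}$$

Fix a unit and $T\in\mathcal T$. Let $\Psi_I(t)=2^{k/2}|\mathbb E[\psi_I\,e(t\ell)]|$, and let $\Psi(t)$ be its average over all $I$. Membership in $\mathcal A_I$ does not depend on the coordinates in $I$. Summing (5) over these coordinates first, we get from (16) that $\Psi_I\le\prod_{j\in I}|\phi_j|$. By the Maclaurin inequality and (3),
$$\Psi(t)\le\Big(\frac1k\sum_j|\phi_j(t)|\Big)^r\le e^{-rD(t)/(4k)}.$$
So $\Psi\le1$ everywhere, and $\Psi\le\lambda$ on $[-T,T]\setminus S(R,T)$.

If the pair is heavy, then $\Psi\le\lambda$ also on $S(R,T)$ by (17), because $\mathcal A_I$ is disjoint from $E$. Otherwise, $|S(R,T)|<\lambda T$. In both cases $\int_{-T}^T\Psi\le3\lambda T$. By (14), the average of $|\mathbb E[\psi_If]|$ over $I$ is at most
$$6Q\lambda\,2^{-k/2}\,W\le1/4.$$
Choose $I$ with $|\mathbb E[\psi_If]|\le1/4$. As $\mathbb E[h_kf]\ge1/2$ and $\|f\|\le3/2$, the Cauchy-Schwarz inequality gives $\|h_k-\psi_I\|\ge1/6$. By (15) and (18),
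$$N\ge\frac{\lambda\,2^{k-r}}{108\,Q\,V}. \tag{19}$$

*Step 4: sizes of the parameters.* Since $\alpha k\ge\log_2k\ge1$, we have $\ln(108Q/\lambda)\le C\alpha k\le C\Gamma k$ and $r\le C\Gamma k$. Moreover, $302R^2\le\beta k$, where $\beta=C\sqrt{\alpha/\ln(1/\alpha)}\le1/2$. Hence
$$V\le(e/\beta)^{\beta k}\le2^{C\Gamma k},$$
and (19) gives $N\ge2^{(1-C\Gamma)k}$. □

## References

1. Amano K (2020) On the size of depth-two threshold circuit for the inner product mod 2 function. In: Language and automata theory and applications. Lecture notes in computer science, vol 12038, pp 235–247. Springer
2. Ardeshir N, Hsu D, Sanford C (2023) Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. In: Proceedings of the 36th conference on learning theory
3. Barron AR (1992) Neural net approximation. In: Narendra K (ed) Proceedings of the 7th Yale workshop on adaptive and learning systems, pp 69–72
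4. Clauser JF, Horne MA, Shimony A, Holt RA (1969) Proposed experiment to test local hidden-variable theories. Phys Rev Lett 23:880–884
5. Cover T (1965) Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans Electron Comput 14:326–334
6. Esfandiari H, Hajiaghayi M. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369
7. Hajnal A, Maass W, Pudlák P, Szegedy M, Turán G (1993) Threshold circuits of bounded depth. J Comput Syst Sci 46:129–154
8. Halász G (1977) Estimates for the concentration function of combinatorial number theory and probability. Period Math Hungar 8:197–211
9. Hansen KA, Podolskii VV (2010) Exact threshold circuits. In: Proceedings of the 25th IEEE conference on computational complexity, pp 270–279
10. Hu X, Chu L, Pei J, Liu W, Bian J (2021) Model complexity of deep learning: a survey. arXiv:2103.05127
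11. Kůrková V (2018) Constructive lower bounds on model complexity of shallow perceptron networks. Neural Comput Appl 29:305–315
12. Kůrková V, Savický P, Hlaváčková K (1998) Representations and rates of approximation of real-valued Boolean functions by neural networks. Neural Netw 11:651–659
13. Muroga S (1971) Threshold logic and its applications. Wiley, New York
14. Tomar TS (2026) Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720
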